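# Lazy Leaders in Every Norm and Isomorphic Reverse Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lazy leader of Kalai and Vempala rounds the total cost vector to a random cubical grid, so that its decision seldom changes. We ask what should replace the grid in other norms. For every norm and every symmetric convex body of states, we determine the smallest switching rate of a rounding within a factor of 8, in terms of a Dirichlet eigenvalue.

We then prove that every convex body of volume one in $\mathbb R^n$ has an affine image of volume one with first Dirichlet eigenvalue $O(n)$. The same estimate proves Naor's isomorphic reverse isoperimetry conjecture, with a nearly optimal dependence on the distortion.

When the norm and the states share an irreducible symmetry group, the best rate is, up to constants, a ratio of volumes. In that case, over a range of horizons, the resulting lazy leader has optimal regret up to a constant factor. The comparison is with all algorithms that have the same switching probability per period, in the worst case over decision sets in the dual ball. We count switches and oracle calls, and do not bound the time needed to round.

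## 1 Introduction

An online algorithm may find it expensive to solve its offline problem or to change its decision. Kalai and Vempala [11] showed that it need not do either often. Their algorithm, Follow the Lazy Leader (FLL), rounds the sum of the past cost vectors at random and optimizes against the rounded sum. Regret is small if the rounding moves points only a little. Switches are rare if nearby points are usually rounded to the same place. We find the best tradeoff between these two demands, starting with three examples.

**The cube.** If error is measured in $L_\infty$, a randomly shifted unit grid separates $x$ from $y$ with probability at most $|x-y|_1$ [11]. Kindler, O'Donnell, Rao and Wigderson [12] achieved $O(|x-y|_2)$ with comparable error. By Theorem 1, this improvement has nothing to do with cubes. In any norm, a switching guarantee for a set of directions extends, at constant cost, to an ellipsoid containing that set.

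**Symmetric norms.** Let $K$ be the unit ball of the norm, scaled to volume one, and let $S$ be the set of possible cost vectors. Suppose both are preserved by an irreducible group of orthogonal maps, as are the $L_p$ balls and the usual matrix norms. Two natural perturbations already fail when $K$ is a cube and $S$ is a Euclidean ball. Uniform noise loses a factor $\sqrt n$, and Gaussian noise loses $\sqrt{\log n}$. We use the following instead.

- Confined Gaussian noise:
  1. Run a stationary Ornstein–Uhlenbeck process for one unit of time, conditioned on never leaving $K$.
  2. Output its position at the midpoint of the run.

By Corollary 1, this gives a switching rate of order $\max_{s\in S}|s|_2$, and no rounding does better.

**Surface area.** The isoperimetric quotient of a convex body $L\subset\mathbb R^n$ is
$$\mathrm{iq}(L)=\mathrm{area}(\partial L)/\mathrm{vol}(L)^{(n-1)/n}.$$
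It is smallest for a Euclidean ball, where it has order $\sqrt n$. Ball [4] proved that every convex body has an affine image with quotient $O(n)$, and the cube shows that this is tight. Naor [17] conjectured that a symmetric body can be brought down to $O(\sqrt n)$ if one may also distort it by a constant factor.

Theorem 4 proves this. For each $\delta>0$, every convex body has an affine image $K'$ such that, for all $0<\epsilon\le1$, some convex body $L$ satisfies
$$K'\subseteq L\subseteq(1+\epsilon)K',\qquad \mathrm{iq}(L)\le C_\delta\sqrt n\,\epsilon^{-1/2-\delta}.$$
The $1/2$ in the exponent cannot be lowered.

### 1.1 Generalization

All three examples call for a distribution that lives inside a given convex body and changes as little as possible under translation.

When $S=K$, the best switching rate is essentially the *separation modulus* of the norm. It was studied for $L_p$ by Charikar et al. [9] and in general by Naor [17], whose monograph is the closest earlier work. Naor proved a lower bound in terms of volume and conjectured that it is tight for norms with enough symmetries.

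He also formulated a weak form of the isoperimetric conjecture, in which $L$ need only be a subset of comparable volume radius. He showed that it is equivalent to a reverse Faber–Krahn inequality, and proved it up to a factor $O(\log n)$, and with no loss for several families of bodies. Ball, Böröczky and Naor [5] proved the weak form for polytopes with $O(n)$ facets. We prove both forms for all convex bodies, together with the conjectured formula for the separation modulus. We know of no earlier proof.

Several ingredients are borrowed:

- The use of eigenfunctions and their level sets comes from [12] and from Alon and Klartag [2].
- Theorem 1 applies, along lines, a one-dimensional inequality of Bobkov, Chistyakov and Götze [7].
- Theorem 2 starts from Pisier's regular ellipsoids [18] and from the link between covering numbers and Gaussian measure due to Kuelbs and Li [14] and Li and Linde [16].

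The main new observation is that the last two tools give a Gaussian estimate strong enough to be summed over all time scales of a Brownian path. This is what removes the logarithm.

## 2 Algorithms

This section gives the model, the algorithm and its guarantees. The proofs are in the appendix.

### 2.1 The model

Let $K,S\subset\mathbb R^n$ be convex bodies, symmetric about the origin. Write $\|\cdot\|$ for the norm with unit ball $K$, and $K^\circ$ for the dual ball. Write $|\cdot|$ and $B$ for the Euclidean norm and ball, and $\gamma$ for the standard Gaussian measure or its density. The letters $c,C$ denote positive universal constants, with subscripts showing any dependence on parameters.

The decisions form a compact set $\mathcal D\subseteq K^\circ$. In period $t$ the algorithm picks $d_t\in\mathcal D$, sees a state $s_t\in S$, and pays $d_t\cdot s_t$. The state sequence is fixed in advance. As in [11], $s_{1:t}=s_1+\dots+s_t$, and an oracle returns $M(x)=\arg\min_{d\in\mathcal D}d\cdot x$. The *regret* is the expected total cost minus $M(s_{1:T})\cdot s_{1:T}$. Put $R=\max_{s\in S}\|s\|$.

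For $0<\rho\le1$, an algorithm is *$\rho$-lazy* if $\Pr[d_{t+1}\ne d_t]\le\rho$ for every state sequence and every $t$.

A *rounding* is a jointly measurable random map $g:\mathbb R^n\to\mathbb R^n$ with $\|g(x)-x\|\le1$ for all $x$. It has *rate* $\sigma$ if
$$\Pr[g(x)\ne g(x+ts)]\le\sigma t\qquad\text{for all }x\in\mathbb R^n,\ s\in S,\ t>0.$$
Let $\sigma(K,S)$ be the infimum of the possible rates.

We describe noise by the square root of its density. Call $u\in H^1(\mathbb R^n)$ *admissible* if it vanishes outside $K$ and $\int u^2=1$. Define
$$\mathcal E(u)=\int\nabla u\,\nabla u^{\mathsf T},\qquad \kappa(u)=\max_{s\in S}\sqrt{s^{\mathsf T}\mathcal E(u)s}.$$
For positive semidefinite $\Sigma$, let $\lambda_\Sigma(K)=\inf_u\mathrm{tr}(\Sigma\,\mathcal E(u))$, where $u$ is admissible. Then $\lambda(K)=\lambda_I(K)$ is the first Dirichlet eigenvalue of $K$. This last definition also applies to bodies that are not symmetric.

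### 2.2 A lazy leader for any noise

Shared rejection sampling [13, 12] turns a density $f$ supported in $K$ into a rounding.

- **Round**($f$):
  1. Draw a unit-intensity Poisson process of points $(y,h,\tau)$ in $\mathbb R^n\times(0,\infty)^2$.
  2. Say that $x$ *accepts* a point if $h<f(y-x)$. Let $g(x)$ be the $y$ of the accepted point with smallest $\tau$. In the null event that there is none, let $g(x)=x$.

- **FLL**($u,\rho$):
  1. Before the first period, draw $g$ from Round($u^2$) and set $r=2\kappa(u)/\rho$.
  2. In period $t$, play $M(r\,g(s_{1:t-1}/r))$. Call the oracle only if its argument has changed.

**Lemma 1.** *For admissible $u$, Round($u^2$) has rate $2\kappa(u)$. FLL($u,\rho$) is $\rho$-lazy, makes at most $1+\rho T$ oracle calls in expectation, and has regret at most*
$$\frac{4\kappa(u)}{\rho}+2R\rho T.$$

Like the original FLL, this algorithm depends on the past only through the current total. That property is used in replicable online learning [1].

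### 2.3 The best rounding

Let
$$\Lambda(K,S)=\max\big\{\lambda_\Sigma(K):\ \Sigma\in\mathrm{conv}\{ss^{\mathsf T}:s\in S\}\big\}.$$

**Theorem 1.** *For all symmetric convex bodies $K$ and $S$,*
$$\tfrac14\sqrt{\Lambda(K,S)}\le\sigma(K,S)\le2\sqrt{\Lambda(K,S)}.$$
*There is an admissible $u$ with $\kappa(u)\le4\sigma(K,S)$, and an ellipsoid $S'\supseteq S$ with $\sigma(K,S')\le8\sigma(K,S)$.*

So the best rounding, however it is built, can be replaced by one of the form Round($u^2$) at constant cost. The difficulty is that a rounding only yields noise whose derivatives are small in $L_1$. The uniform noise of a grid, for instance, has infinite $\mathcal E$. Adding three independent copies repairs this in all directions at once.

**Lemma 2.** *Let $f$ be a smooth, compactly supported density on $\mathbb R^n$, and let $u=\sqrt{f*f*f}$. Then $u\in H^1$, and for every $v\in\mathbb R^n$,*
$$\int(\partial_vu)^2\le\frac38\left(\int|\partial_vf|\right)^2.$$

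### 2.4 Confined Gaussians

To use Theorem 1 we must estimate the eigenvalue. Consider the Ornstein–Uhlenbeck process, with generator $\Delta-x\cdot\nabla$. For a symmetric convex body $L$, let $w_L(x)$ be the probability that the process, started at $x$, stays in the interior of $L$ through time $1/2$. Set
$$q_L=\int w_L^2\,d\gamma,\qquad f_L=\frac{w_L^2\,\gamma}{q_L},\qquad \mathcal I(L)=\frac1{q_L}\int|\nabla w_L|^2\,d\gamma.$$
By reversibility, $f_L$ is the density of the confined Gaussian of Section 1. The quantity $\mathcal I(L)$ is the price of confinement. We will check that
$$\mathrm{tr}\,\mathcal E(\sqrt{f_L})\le\mathcal I(L)+n/2.\tag{1}$$

The next theorem is our main estimate.

**Theorem 2.** *Let $p\ge4$. Every symmetric convex body $K\subset\mathbb R^n$ of volume one has a linear image $K'$ of volume one such that*
$$\mathcal I(aK')\le C_p\,n/a^p\qquad\text{for all }a>0.$$
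*If $K$ is preserved by an irreducible group of orthogonal maps, one may take $K'=K$.*

Here is the reason to expect it. At time scale $2^{-j}$, a Brownian path has $2^j$ independent Gaussian coefficients, each weighted by about $2^{-j/2}$. The path stays in a constant multiple of $K'$ if all these coefficients lie in $2^{j/3}K'$. For this event to have probability $e^{-O(n)}$, it suffices that $\gamma(aK')\ge e^{-Cn/a^4}$. Pisier's position has this property.

### 2.5 A lower bound for lazy algorithms

Define
$$V(K,S)=\left(\frac{\max_{s_1,\dots,s_n\in S}|\det(s_1,\dots,s_n)|}{\mathrm{vol}(K)}\right)^{1/n}.$$

**Theorem 3.** *For all symmetric convex bodies $K$ and $S$, there is a decision set $\mathcal D\subseteq K^\circ$ with the following property. If $T\ge n/\rho$, every $\rho$-lazy algorithm has regret at least $cV(K,S)/\rho$ on some state sequence of length $T$. Consequently $\sigma(K,S)\ge cV(K,S)$.*

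The algorithm may know $\mathcal D$ and use the whole history. For $S=K$, the last inequality is Naor's lower bound [17].

## 3 Applications

### 3.1 Symmetric norms and products

**Corollary 1.** *Suppose one irreducible group of orthogonal maps preserves both $K$ and $S$. Then, up to universal constant factors,*
$$\sigma(K,S)\asymp V(K,S)\asymp\frac{\max_{s\in S}|s|}{\mathrm{vol}(K)^{1/n}}.$$
*If $n/\rho\le T\le V(K,S)/(R\rho^2)$, the best regret guarantee of a $\rho$-lazy algorithm, in the worst case over $\mathcal D\subseteq K^\circ$, is $\Theta(V(K,S)/\rho)$. FLL with suitably scaled confined Gaussian noise attains it.*

The fibers of a rounding partition space into sets of diameter at most 2. Conversely, choosing a point in each part of a partition of diameter 1 gives a rounding. Thus $\sigma(K,K)$ is the separation modulus of the norm, up to a factor of 2.

For a norm with enough symmetries, Corollary 1 says that this modulus has order
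$$\sqrt n\,\big(\mathrm{vol}(K_+)/\mathrm{vol}(K)\big)^{1/n},$$
where $K_+$ is the smallest ellipsoid containing $K$. This is the formula conjectured in [17]. By Lee and Naor [15], the same expression bounds the Lipschitz extension modulus of the norm, up to a constant.

Next suppose several decision problems run side by side, and a change in any of them counts as a switch. Rounding them separately adds their rates. The best joint rounding adds their squares, with no symmetry group needed.

**Corollary 2.** *$\sigma(K_1\times\dots\times K_m,\ S_1\times\dots\times S_m)$ is within a factor of 8 of $\big(\sum_i\sigma(K_i,S_i)^2\big)^{1/2}$.*

### 3.2 Reverse isoperimetry

**Theorem 4.** *Let $K\subset\mathbb R^n$ be any convex body.*

*(a) Some volume-preserving affine image $K'$ of $K$ has $\lambda(K')\le Cn\,\mathrm{vol}(K)^{-2/n}$.*

*(b) For every $\delta>0$, some affine image $K'$ of $K$ has the following property. For each $0<\epsilon\le1$ there is a convex body $L$ with*
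$$K'\subseteq L\subseteq(1+\epsilon)K'\qquad\text{and}\qquad\mathrm{iq}(L)\le C_\delta\sqrt n\,\epsilon^{-1/2-\delta}.$$
*If $K$ is symmetric, then $K'$ is a linear image and $L$ is symmetric.*

Part (a) matches the Faber–Krahn lower bound up to a constant. Part (b) with $\epsilon=1$ is the isomorphic reverse isoperimetry conjecture.

To see that the exponent $1/2$ is needed, let $K$ be a cube and $\epsilon=1/n$. A parallelotope of volume one has surface area at least $2n$. A convex $L$ containing it has at least that area, while $\mathrm{vol}(L)\le e$. Hence $\mathrm{iq}(L)\ge(2/e)\sqrt{n/\epsilon}$.

## 4 Conclusions and Open Problems

The grid of [11] has a counterpart in every norm, whose switching rate is optimal up to a constant. Moreover, after a linear change of coordinates, every convex body holds noise as smooth as a Euclidean ball of the same volume does, again up to a constant.

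Our roundings save oracle calls, but we have not shown how to evaluate them in polynomial time, or how to compute the position in Theorem 2.

Without a symmetry group, Theorem 1 identifies the best rounding, but an algorithm that uses the whole history might do better. Theorem 3 also relies on a bound on switching in each period. It does not apply to algorithms limited only in their total number of switches, as in [3, 19].

Finally, we do not know whether Theorem 4(b) holds with $\delta=0$. That would contain Ball's theorem, up to a constant, as the case $\epsilon=1/n$.

## A Analysis

Let $N(A,A')$ be the least number of translates of $A'$ that cover $A$. We use three published theorems about a symmetric convex body $K\subset\mathbb R^n$.

- **Pisier** [18]. For each $0<\alpha<2$, some invertible linear image $K_1$ of $K$ satisfies $\max\{N(K_1,tB),N(B,tK_1)\}\le\exp(c_\alpha nt^{-\alpha})$ for all $t\ge1$.
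- **The B-theorem** [10]. For diagonal $H$, the function $t\mapsto\log\gamma(e^{tH}K)$ is concave. By rotation, the same holds for symmetric $H$.
- **Bourgain–Milman** [8]. $(\mathrm{vol}(K)\,\mathrm{vol}(K^\circ))^{1/n}\ge c/n$.

We also use some textbook facts. Gaussian measures are log-concave, marginals and convolutions preserve log-concavity, and an even log-concave function is largest at the origin. With $\Phi$ the normal distribution function, Gaussian isoperimetry says that $\gamma(A)\ge\Phi(x)$ implies $\gamma(A+tB)\ge\Phi(x+t)$.

### A.1 FLL

*Proof (of Lemma 1).* Let $f=u^2$. The points accepted by $x$ arrive at rate 1 in $\tau$, and $g(x)-x$ has density $f$.

Write $f_x=f(\cdot-x)$. The first point accepted by $x$ or by $x+v$ is accepted by both with probability $\int\min(f_x,f_{x+v})/\int\max(f_x,f_{x+v})$. The denominator is at least 1. By Cauchy–Schwarz,
$$\Pr[g(x)\ne g(x+v)]\le\int|f-f_v|\le2\|u-u(\cdot-v)\|_{L_2}\le2\sqrt{v^{\mathsf T}\mathcal E(u)v}.\tag{2}$$
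This gives the rate. It also shows that the oracle's argument changes with probability at most $2\kappa(u)/r=\rho$ in each period.

For the regret we follow [11]. Induction on $T$ shows that, for any $z$,
$$M(z)\cdot z+\sum_{t=1}^TM(z+s_{1:t})\cdot s_t\le\min_{d\in\mathcal D}d\cdot(z+s_{1:T}).$$
Since $\mathcal D\subseteq K^\circ$, playing $M(z+s_{1:t})$ in period $t$ would have regret at most $2\|z\|$.

The vector $r\,g(s_{1:t}/r)-s_{1:t}$ has the same law for every $t$, and its norm is at most $r$. So playing $M(r\,g(s_{1:t}/r))$ in period $t$ would have regret at most $2r$. FLL differs from this play with probability at most $\rho$ per period, and each difference costs at most $2R$. ∎

### A.2 The best rounding

*Proof (of Lemma 2).* We first repeat a one-dimensional estimate from [7]. Let $P$ be the density of a sum of independent uniform variables on $[0,a]$, $[0,b]$ and $[0,c]$. Let $Q$ be the density of the sum of the last two. Almost everywhere,
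$$P''(x)=\big(Q'(x)-Q'(x-a)\big)/a.$$
On the left half of the support of $P$ we have $P'\ge0$, $Q'(x)\le1/(bc)$ and $Q'(x-a)\ge0$. There, $(P'^2)'\le2P'/(abc)$. Integrating from 0 gives $P'^2\le2P/(abc)$, and by symmetry this holds everywhere. The support has length $a+b+c$, so
$$\int\big((\sqrt P)'\big)^2\le\frac12\left(\frac1{ab}+\frac1{bc}+\frac1{ca}\right).\tag{3}$$

Now fix $v\neq0$, and choose $(Z,h)$ uniformly under the graph of $f$. Let $\ell$ be the length of the component of $\{t:f(Z+tv)>h\}$ that contains 0. Let $J$ be the corresponding segment in $\mathbb R^n$. Given $J$ and $h$, the point $Z$ is uniform on $J$.

On any line, the total variation of $f$ is twice the integral over $h$ of the number of components of $\{f>h\}$. Integrating over lines parallel to $v$ gives
$$E[1/\ell]=\tfrac12\int|\partial_vf|.$$

Take three independent copies. Given their segments, $Z_1+Z_2+Z_3$ lies on a line parallel to $v$, with a density of the above form for $(a,b,c)=(\ell_1,\ell_2,\ell_3)$.

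The squared Hellinger distance $\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ between this conditional law and its translate by $tv$ is at most $t^2$ times the right side of (3). This distance is jointly convex in $(\mu,\nu)$. Averaging over the segments and using independence,
$$\|u-u(\cdot-tv)\|_{L_2}^2\le\tfrac32t^2\,E[1/\ell]^2=\tfrac38t^2\left(\int|\partial_vf|\right)^2.$$
This bound on difference quotients proves both claims. ∎

*Proof (of Theorem 1).* If $u_1,u_2$ are admissible and $0\le\theta\le1$, then so is $u=(\theta u_1^2+(1-\theta)u_2^2)^{1/2}$. Cauchy–Schwarz gives $\mathcal E(u)\preceq\theta\mathcal E(u_1)+(1-\theta)\mathcal E(u_2)$. Hence the symmetric matrices that dominate some $\mathcal E(u)$ form a convex set. The set $\mathrm{conv}\{ss^{\mathsf T}:s\in S\}$ is convex and compact, so the minimax theorem gives
$$\Lambda(K,S)=\inf_u\kappa(u)^2.\tag{4}$$
With Lemma 1, this proves $\sigma\le2\sqrt\Lambda$.

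Conversely, let $g$ be a rounding of rate $\sigma'$, and let $\eta>0$. Take a Gaussian vector $X$, independent of $g$, with variance so large that $d_{TV}(X,X+ts)\le\eta t$ for all $s\in S$ and $t>0$. Put $Z=g(X)-X$, which lies in $K$.

The vector $g(X+ts)-(X+ts)$ has law within $\eta t$ of the law of $Z$. It equals $Z-ts$ except with probability $\sigma't$. Therefore
$$d_{TV}(Z,Z-ts)\le(\sigma'+\eta)t.$$
Add independent smooth noise supported in $\eta K$. The result has a smooth density $f$, supported in $(1+\eta)K$, with $\int|\partial_sf|\le2(\sigma'+\eta)$ for all $s\in S$.

Apply Lemma 2 and shrink by the factor $3(1+\eta)$. This gives an admissible $u$ with
$$\kappa(u)\le6\sqrt{3/8}\,(1+\eta)(\sigma'+\eta).$$
Since $6\sqrt{3/8}<3.7$, we get $\sqrt\Lambda\le3.7\sigma$. The Poincaré inequality gives $\Lambda>0$, so by (4) some $u$ has $\kappa(u)\le4\sigma$.

For this $u$, the matrix $\mathcal E(u)$ is positive definite, because $u$ has compact support. The ellipsoid $S'=\{v:v^{\mathsf T}\mathcal E(u)v\le\kappa(u)^2\}$ contains $S$, and (2) gives $\sigma(K,S')\le2\kappa(u)\le8\sigma$. ∎

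*Proof (of Corollary 2).* By Theorem 1, it suffices to show that $\Lambda$ is additive over products.

For $u=u_1\otimes\dots\otimes u_m$, the matrix $\mathcal E(u)$ is block diagonal, since $\int u_i\nabla u_i=0$. So (4) gives $\Lambda\le\sum_i\Lambda(K_i,S_i)$.

For the reverse inequality, let $\Sigma_i$ attain $\Lambda(K_i,S_i)$. Choose independent symmetric random $s_i\in S_i$ with second moments $\Sigma_i$. This shows that $\Sigma=\bigoplus_i\Sigma_i$ is allowed for the product. Applying the definition of $\lambda_{\Sigma_i}(K_i)$ to the slices of any admissible $u$ gives $\mathrm{tr}(\Sigma\,\mathcal E(u))\ge\sum_i\lambda_{\Sigma_i}(K_i)$. ∎

### A.3 Confined Gaussians

We first confine a single Gaussian vector, using the recursion of [14, 16].

**Lemma 3.** *Let $p\ge4$. Every symmetric convex body $K$ of volume one has a linear image $K'$ of volume one with*
$$\gamma(aK')\ge\exp(-C_pn/a^p)\qquad\text{for all }a>0.$$
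*If $K$ is preserved by an irreducible group of orthogonal maps, one may take $K'=K$.*

*Proof.* Define $\alpha\in[4/3,2)$ by $1/\alpha=1/2+1/p$, and let $K_1$ be given by Pisier's theorem. For $t<1$ we have $N(K_1,tK_1)\le(3/t)^n$. So, with $c'=c_\alpha+3$, the bound $\log N(B,tK_1)\le c'nt^{-\alpha}$ holds for all $t>0$.

Put $Q=(2c'n)^{1/\alpha}K_1$. Then
$$\log N(tB,aQ)\le\tfrac12(t/a)^\alpha\qquad\text{for all }t,a>0.\tag{5}$$
In particular $N(B,Q)=1$, and symmetry gives $B\subseteq Q$. Since $N(K_1,B)\le e^{c_\alpha n}$, we also have
$$\theta:=\mathrm{vol}(Q)^{1/n}\le C_pn^{1/\alpha-1/2}=C_pn^{1/p}.$$

Let $\varphi(a)=-\log\gamma(aQ)$ and $t=\sqrt{2\varphi(a)}$. Then $\gamma(aQ)=e^{-t^2/2}\ge\Phi(-t)$, so $\gamma(aQ+tB)\ge1/2$.

The set $aQ+tB$ is covered by $N(tB,aQ)$ translates of $2aQ$, each of Gaussian measure at most $\gamma(2aQ)$. By (5),
$$\varphi(2a)\le1+\varphi(a)^{\alpha/2}a^{-\alpha}.$$

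Let $m=\sup_{0<a\le2}a^p\varphi(a)$. This is finite, because $\varphi(a)$ grows only logarithmically as $a\to0$. Multiply the last display by $(2a)^p$ for $a\le1$, and use $p-\alpha=p\alpha/2$. This gives
$$m\le2^p(1+m^{\alpha/2}).$$
As $\alpha<2$, it follows that $m\le m_p$, a constant depending only on $p$.

For $a\ge1$ we have $aQ\supseteq Q+(a-1)B$. Isoperimetry gives $\gamma(aQ)\ge\Phi(a-1-\sqrt{2m_p})$, so $a^p\varphi(a)$ is bounded in terms of $p$ on this range too. Hence $\varphi(a)\le C_pa^{-p}$ for all $a>0$.

The body $K'=Q/\theta$ has volume one, and $-\log\gamma(aK')=\varphi(a/\theta)\le C_pn/a^p$.

For the last claim we argue as in [6]. By polar decomposition, $K'=Oe^HK$ with $O$ orthogonal and $H$ symmetric of trace zero. Then
$$\frac{d}{dt}\gamma(e^{tH}aK)\Big|_{t=0}=-\mathrm{tr}\Big(H\int_{aK}xx^{\mathsf T}d\gamma\Big).$$
The integral is a symmetric matrix that commutes with an irreducible group, so it is scalar. The derivative therefore vanishes. By the B-theorem, $t=0$ is a maximum, and $\gamma(aK)\ge\gamma(aK')$. ∎

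Next we confine a whole path.

**Lemma 4.** *Let $K$ be a symmetric convex body and $p\ge4$. Suppose $\gamma(bK)\ge e^{-\beta/b^p}$ for all $b>0$. Then standard Brownian motion $W$ satisfies, for all $b>0$,*
$$\Pr\Big[\sup_{0\le t\le1}\|W(t)\|<6b\Big]\ge e^{-6\beta/b^p}.$$

*Proof.* Use the Lévy–Ciesielski expansion
$$W(t)=t\xi+\sum_{j\ge0}\ \sum_{0\le k<2^j}2^{-j/2-1}\Delta_{jk}(t)\,\xi_{jk}.$$
Here the $\xi$'s are independent standard Gaussian vectors, and $\Delta_{jk}$ is the tent of height 1 on $[k2^{-j},(k+1)2^{-j}]$.

Consider the event that $\xi\in bK$ and $\xi_{jk}\in2^{j/3}bK$ for all $j,k$. For each $j$, at most one tent is nonzero at any time. So on this event,
$$\sup_t\|W(t)\|\le b\Big(1+\tfrac12\sum_{j\ge0}2^{-j/6}\Big)<6b.$$
By independence, the negative logarithm of its probability is at most
$$\frac\beta{b^p}\Big(1+\sum_{j\ge0}2^j2^{-4j/3}\Big)<\frac{6\beta}{b^p}.\qquad∎$$

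*Proof (of Theorem 2).* Take $K'$ from Lemma 3 and let $L=aK'$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup, killed on leaving the interior of $L$. It is self-adjoint in $L_2(\gamma)$, with Dirichlet form $\int|\nabla w|^2d\gamma$ on $H_0^1(\mathrm{int}\,L)$.

We have $w_L=P_{1/2}1_L$, so $w_L\in H_0^1$. Also $q_L=\langle1_L,P_11_L\rangle$, which is the probability that the stationary process survives for one unit of time.

Let $\nu$ be the spectral measure of $1_L$ for the negative of the generator. Its mass is $\gamma(L)\le1$, and
$$q_L=\int e^{-\mu}\,d\nu(\mu),\qquad\int|\nabla w_L|^2d\gamma=\int\mu e^{-\mu}\,d\nu(\mu).$$
Thus $\mathcal I(L)$ is the mean of $\mu$ under the probability measure $e^{-\mu}d\nu/q_L$. The mean of $e^\mu$ under this measure is at most $1/q_L$. By Jensen's inequality,
$$\mathcal I(L)\le\log(1/q_L).$$

The stationary process on $[-1,0]$ can be written as $e^{-t}W(e^{2t})$. In any norm, it is bounded by $e$ times the supremum of $W$ on $[0,1]$. Since $6e<17$, Lemma 4 applied to $K'$ with $b=a/17$ gives $q_L\ge\exp(-C_pn/a^p)$. ∎

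*Proof (of (1)).* Let $w=w_L/\sqrt{q_L}$. Then $\nabla\sqrt{f_L}=(\nabla w-xw/2)\sqrt\gamma$. Integration by parts gives $2\int w\,x\cdot\nabla w\,d\gamma=\int(|x|^2-n)w^2d\gamma$. Expanding the square,
$$\int|\nabla\sqrt{f_L}|^2=\mathcal I(L)+\frac n2-\frac14\int|x|^2w^2d\gamma.\qquad∎$$

### A.4 The lower bound

*Proof (of Theorem 3).* Let $v_1,\dots,v_n\in S$ attain the determinant in $V(K,S)$. For nonempty $I\subseteq\{1,\dots,n\}$, put
$$A_I=\{(d\cdot v_i)_{i\in I}:d\in K^\circ\}\subset\mathbb R^I.$$
Choose $I$ to maximize $|I|\,\mathrm{vol}(A_I)^{1/|I|}$, and call the maximum $\omega$. Comparing with the full index set and using Bourgain–Milman gives $\omega\ge cV(K,S)$.

Let $m=|I|$ and $\ell=\omega/m$, so that $\mathrm{vol}(A_I)=\ell^m$. The decision set is
$$\mathcal D=\{d\in K^\circ:|d\cdot v_i|\le\ell/2\text{ for all }i\in I\}.$$
Its image in $\mathbb R^I$ is $A=A_I\cap Q$, where $Q=[-\ell/2,\ell/2]^I$.

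*The set $A$ is large.* For $J\subseteq I$ of size $j\ge1$, the choice of $I$ gives $\mathrm{vol}(A_J)\le(\omega/j)^j\le e^m\ell^j$. Add the edges of $Q$ to $A_I$ one at a time. With $\mathrm{vol}(A_\emptyset)=1$, this gives
$$\mathrm{vol}(A_I+Q)=\sum_{J\subseteq I}\mathrm{vol}(A_J)\,\ell^{m-|J|}\le(2e\ell)^m.$$
The function $x\mapsto\mathrm{vol}(A_I\cap(x+Q))$ is even and log-concave. It is supported in $A_I+Q$ and has integral $\ell^{2m}$. Its value at 0 is therefore $\mathrm{vol}(A)\ge(\ell/2e)^m$.

*Some decision correlates with random signs.* Let $Y$ be uniform in $A$. Let $\mu_i$ be the median of $Y_i$ given the earlier coordinates, and let $\varepsilon_i=\mathrm{sign}(Y_i-\mu_i)$. These signs are independent and uniform, and $E[\varepsilon_iY_i]=E|Y_i-\mu_i|$.

A real random variable $\zeta$ has differential entropy at most $\log(2eE|\zeta|)$. By the chain rule,
$$\log\mathrm{vol}(A)\le\sum_i\log\big(2eE|Y_i-\mu_i|\big).$$
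The arithmetic–geometric mean inequality now gives
$$E\max_{d\in\mathcal D}\sum_{i\in I}\varepsilon_i\,d\cdot v_i\ \ge\ \sum_iE[\varepsilon_iY_i]\ \ge\ \frac m{2e}\mathrm{vol}(A)^{1/m}\ \ge\ \frac\omega{30}.$$

*The state sequence.* Let $b=\lceil1/(30\rho)\rceil$, which is at most $1/\rho$. For each $i\in I$ in turn, present $\varepsilon_iv_i$ for $b$ periods. Afterwards present 0. Since $\mathcal D$ is symmetric, the best fixed decision has expected cost at most $-b\omega/30$.

The algorithm's first decision in block $i$ is independent of $\varepsilon_i$, so keeping it would have expected cost zero. After $k$ more periods, its decision differs from that one with probability at most $k\rho$. A different decision saves at most $\ell$ per period. So the algorithm's expected cost is at least
$$-m\ell\rho\,b(b-1)/2\ge-b\omega/60.$$
For some choice of signs, its regret is at least $b\omega/60\ge\omega/(1800\rho)$.

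Finally, apply this to FLL with the $u$ of Theorem 1 and $T=\lceil n/\rho\rceil$. Lemma 1 gives $cV/\rho\le16\sigma/\rho+2R(n+1)$. Letting $\rho\to0$ proves the last claim. ∎

*Proof (of Corollary 1).* The three quantities scale alike under dilations of $K$, so assume $\mathrm{vol}(K)=1$. We may take the group to be closed. Let $r_S=\max_{s\in S}|s|$.

Draw $v_1,\dots,v_n$ independently from the orbit of a longest vector of $S$, using Haar measure. By irreducibility, $E[v_iv_i^{\mathsf T}]=(r_S^2/n)I$. Hence
$$E\det(v_1,\dots,v_n)^2=n!\,(r_S^2/n)^n\ge(r_S^2/e)^n.$$
With Hadamard's inequality, this gives $r_S/\sqrt e\le V\le r_S$.

Let $u=\sqrt{f_K}$. By (1) and Theorem 2 with $p=4$ and $a=1$, we have $\mathrm{tr}\,\mathcal E(u)\le Cn$. The function $u$ is invariant under the group, so $\mathcal E(u)$ is scalar and $\kappa(u)\le Cr_S$.

Lemma 1 gives $\sigma\le CV$ and regret at most $CV/\rho+2R\rho T$. In the stated range of $T$, this is $O(V/\rho)$. Theorem 3 gives both lower bounds. ∎

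### A.5 Reverse isoperimetry

*Proof (of Theorem 4).* The function $y\mapsto\mathrm{vol}(K\cap(y-K))$ is supported in $2K$ and has integral $\mathrm{vol}(K)^2$. So, after a translation, $K_0=K\cap(-K)$ has volume at least $2^{-n}\mathrm{vol}(K)$. No translation is needed if $K$ is symmetric.

Both claims are invariant under scaling. Fix $p\ge4$, and apply a linear map so that $K_0$ has volume one and satisfies the conclusion of Theorem 2. Call the resulting image $K'$. Then $K_0\subseteq K'$ and $\mathrm{vol}(K')\le2^n$.

For (a), take $p=4$. By (1), $\lambda(K')\le\lambda(K_0)\le\mathcal I(K_0)+n/2\le Cn$. Since $\mathrm{vol}(K')^{2/n}\le4$, this proves (a).

For (b), take $p=\max(4,1/\delta)$, $a=\epsilon^{-1/p}$ and $\eta=\epsilon/(2a)$. Let $Z$ have density $f=f_{aK_0}$, and write $w=w_{aK_0}$.

The process started at $x$ is $e^{-t}x$ plus a centered Gaussian process. Survival is a symmetric convex constraint on the pair, so $w$ is even and log-concave. It follows that, for every $\theta\in\mathbb R^n$,
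$$Ee^{\theta\cdot Z}=e^{|\theta|^2/2}\,\frac{\int w(x+\theta)^2\,d\gamma(x)}{\int w^2\,d\gamma}\le e^{|\theta|^2/2}.\tag{6}$$

Let $X$ be uniform on $(1+\epsilon/2)K'$ and independent of $Z$. Let $F$ be the density of $Y=X+\eta Z$. It is continuous and log-concave. Since $\pm\eta Z\in(\epsilon/2)K'$, the density $F$ vanishes outside $(1+\epsilon)K'$ and takes its maximum value at every point of $K'$.

**Key idea:** $Y$ reveals little about $Z$. Writing $h$ for differential entropy, their mutual information is
$$I(Z;Y)=h(Y)-h(X)\le n\log\frac{1+\epsilon}{1+\epsilon/2}\le\frac{\epsilon n}2.$$
By (6) and the variational formula for relative entropy, any law with mean $\theta$ has relative entropy at least $|\theta|^2/2$ from the law of $Z$. Applying this to the law of $Z$ given $Y$,
$$E\big|E[Z\mid Y]\big|^2\le2I(Z;Y)\le\epsilon n.$$

We have $f\in W^{1,1}$, with $\nabla f/f=-z+2\nabla w/w$ where $f>0$. Differentiating the convolution gives
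$$\begin{aligned}
\int|\nabla F|&=\frac1\eta\,E\left|E\Big[\frac{\nabla f}{f}(Z)\ \Big|\ Y\Big]\right|\\
&\le\frac1\eta\Big(\sqrt{\epsilon n}+2\sqrt{\mathcal I(aK_0)}\Big)\\
&\le C_p\sqrt n\,\epsilon^{-1/2-1/p}.
\end{aligned}$$
The last step uses $\mathcal I(aK_0)\le C_pn/a^p=C_p\epsilon n$.

For $0<t<\max F$, let $L_t$ be the closure of $\{F>t\}$. Each $L_t$ is convex and lies between $K'$ and $(1+\epsilon)K'$. It is symmetric if $K'$ is. By the coarea formula and Fubini's theorem,
$$\int|\nabla F|=\int\mathrm{area}(\partial L_t)\,dt,\qquad1=\int\mathrm{vol}(L_t)\,dt.$$
So some $L=L_t$ has $\mathrm{area}(\partial L)/\mathrm{vol}(L)\le\int|\nabla F|$. Since $\mathrm{vol}(L)^{1/n}\le4$,
$$\mathrm{iq}(L)\le4\int|\nabla F|\le C_\delta\sqrt n\,\epsilon^{-1/2-\delta}.\qquad∎$$
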